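# Rare Variants, Linkage Disequilibrium and the Tracy–Widom Test for Population Structure

Claude

*Autonomous unpublished manuscript*

**Patterson, Price and Reich test for population structure by referring the top eigenvalue of a normalized genotype matrix to the Tracy–Widom law, after estimating an effective number of markers. Their limit theorem assumes independent Gaussian entries and a known number of markers. We find the asymptotic null behavior of the test on genotypes themselves, allowing arbitrary linkage disequilibrium (LD) within independent blocks of bounded size. With $m$ individuals, we assume that the number of markers $n$ lies between a suitable multiple of $m$ and a power of $m$, that the total variance is nondegenerate, and that $n/m$ or the smallest minor allele count grows like a power of $m$. The statistic then follows the Tracy–Widom law moved to the right by an explicit amount. The test has its nominal level if and only if the harmonic mean of the minor allele counts is much larger than $m^{1/3}$ and an index of LD heterogeneity is $o(m^{-2/3})$. A recentered statistic is valid for every LD pattern in the model, provided the harmonic mean is at least $m^{1/3-\nu_0}$, where $\nu_0>0$ is a small constant.**

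## Synopsis

A large principal component is usually read as evidence that a sample is not genetically homogeneous. Rare alleles and uneven LD can each produce such a component in a homogeneous sample. For a model with short independent blocks of markers, this paper determines how much of each the standard test tolerates, and how far the test statistic moves when the limit is reached.

## Introduction

The eigenvalue test of Patterson, Price and Reich [1] rests on Johnstone's theorem for Wishart matrices [2]. Their Theorem 2 shows that the Tracy–Widom (TW) limit survives division by the trace, for independent Gaussian entries and $n/m\to\gamma>1$. The test they recommend goes further. It is applied to discrete genotypes, each marker is normalized by its sample frequency, and $n$ is replaced by an estimate $n'$ meant to absorb LD. They support these steps by simulation and ask whether the last one is harmless, even for Gaussian data. The test has been reported to misbehave under LD [1,3] and on sequence data [4].

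TW limits are now known for linear transforms of independent entries [5,6], for sample correlation matrices [7,8], and for sampling without replacement [9]. For sparse matrices with independent entries they hold after a shift of the edge [10].

The closest results we know are those of Chen and Lyu [11], Ma, Fan and Misiakiewicz [12], and Ma, Yu and Zhou [13]. They treat independent columns with dependent coordinates, and [13] finds a shift of the edge caused by unequal column norms. All three need $n\asymp m$, and they need quadratic forms in a column to concentrate at the scale of the Hilbert–Schmidt norm. That condition fails for every marker whose minor allele count $k$ is below $m^{1-c}$, since a squared entry has size $m/k$ with probability of order $k/m$.

We treat the complete procedure of [1], with $n/m$ bounded or growing polynomially, and with LD inside blocks. When $n/m$ grows like a power of $m$, the allele counts are unrestricted. We obtain a necessary and sufficient condition for validity and the limit law at the boundary. Theorem 2 of [1], and a positive answer to the question about $n'$, follow as a special case.

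The proof uses the loop equation criterion of Bourgade and Huang [14], which was applied to covariance matrices in [12]. Our tightness argument comes from those two papers. We also use the continuity argument for sparse matrices of [15] and the recursive moment method of [16]. The local laws used in [11–13] do not cover our matrices, so we prove the estimates we need.

## Results

Let $C(i,a)\in\{0,1,2\}$ count the minor allele of marker $a$ in individual $i$. Put $k(a)=\sum_iC(i,a)\ge1$ and $p(a)=k(a)/2m$. A *genotype matrix* is
$$M(i,a)=\frac{C(i,a)-2p(a)}{\sqrt{p(a)(1-p(a))}}.\tag{1}$$
Write $N=m-1$ and $y=\sqrt{m/n}$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $MM^\top$ on the vectors with sum zero. The test of [1] computes
$$n'=\frac{(m+1)(\sum\lambda_i)^2}{N\sum\lambda_i^2-(\sum\lambda_i)^2},\qquad l=\frac{N\lambda_1}{\sum\lambda_i},\tag{2}$$
$$x=\frac{n'l-(\sqrt{n'-1}+\sqrt m)^2}{(\sqrt{n'-1}+\sqrt m)\left((n'-1)^{-1/2}+m^{-1/2}\right)^{1/3}},\tag{3}$$
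and compares $x$ with the distribution function TW of the real Tracy–Widom law.

### The Null Model

Divide the markers into blocks $M_j$ of at most $L$ columns. *We assume that $M$ arises from a fixed real matrix with zero column sums by permuting the rows of each block, uniformly and independently across blocks.* Any model with independent blocks and exchangeable individuals reduces to this one by conditioning. Hardy–Weinberg equilibrium is not required. Set
$$S^2=\frac1N\sum_j\operatorname{tr}(M_j^\top M_j)^2,\qquad V_j=M_j/\sqrt S,\qquad\Gamma_j=V_j^\top V_j.\tag{4}$$
Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of all the $\Gamma_j$, so that $\sum\gamma_a^2=N$. Put $\tau=N^{-1}\sum\gamma_a$ and $t=1/\tau$. We let $m\to\infty$, with $L$ and $\epsilon\in(0,1/16]$ fixed, and assume:

**A1.** $m\le n\le m^{1/\epsilon}$ and $\max\gamma_a\le1-\epsilon$.

**A2.** Each column has squared norm at most $m/\epsilon$, and $\operatorname{tr}MM^\top\ge\epsilon mn$. Also $M(i,a)^2\le m/(\epsilon k(a))$, where $1\le k(a)\le m$.

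**A3.** $y\le m^{-\epsilon}\min_ak(a)$.

For a genotype matrix, $k(a)$ is always the minor allele count, and only the lower bound on the trace in A2 is a restriction. For other matrices, the $k(a)$ are any numbers satisfying A2 and A3. The bound on $\gamma_a$ is automatic once $n/m$ exceeds a constant. If $n\ge m^{1+2\epsilon}$, then A3 allows all counts, singletons included.

Two numbers govern the test:
$$\kappa=\frac1n\sum_a\frac1{k(a)},\qquad\mathcal L=\frac1N\sum_a\gamma_a^3-t.\tag{5}$$
Thus $1/\kappa$ is the harmonic mean count. The index $\mathcal L$ is $\tau$ times the variance of the $\gamma_a$ under weights proportional to $\gamma_a$. It vanishes exactly when the nonzero $\gamma_a$ are equal.

### The Edge of the Spectrum

Define
$$f(w)=-\frac1w-\frac1N\sum_a\frac{\gamma_a^2w}{1+\gamma_aw}.\tag{6}$$
This function is strictly convex on $[-1,0)$, and $f'(-1)\le0\le f'(-1/2)$. Let $s\in[-1,-1/2]$ be its critical point, and set $E_+=f(s)$ and $\sigma^3=f''(s)/2$. With $T_j=(I+s\Gamma_j)^{-1}$, put
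$$K_q=\frac1m\sum_{j,i}(V_jT_jV_j^\top)_{ii}(V_jT_j^qV_j^\top)_{ii}\quad(q=1,2),\qquad\Delta=|s|^3K_1K_2.\tag{7}$$
Finally set $E_*=E_++\Delta$ and
$$h_i=\lambda_i/S-\tau,\qquad\chi_i=N^{2/3}(h_i-E_*)/\sigma.\tag{8}$$
The centering and scaling are computable from the data and the blocks. Theorem 1 gives a corrected test:

*Under A1–A3, if $\kappa\le m^{-1/3+\nu_0}$ for a certain constant $\nu_0>0$, then $\chi_1$ tends in distribution to TW.*

### When the Original Test Is Valid

For genotype matrices satisfying A1–A3, Theorem 2 shows that for every real $q$,
$$\mathbb P(x\le q)-\mathrm{TW}(q-\beta)\to0,\qquad\beta=\frac{m^{2/3}(E_*-2-t)}{(1+t)^{4/3}}.\tag{9}$$
The shift $\beta$ is nonnegative, and up to a vanishing error it has order $m^{2/3}(\kappa^2+\mathcal L)$. Therefore, at any fixed nominal level in $(0,1)$:

*The rejection probability tends to the nominal level if and only if $m^{2/3}(\kappa^2+\mathcal L)\to0$. It tends to one if and only if $m^{2/3}(\kappa^2+\mathcal L)\to\infty$.*

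### Rare Variants

For unlinked markers in Hardy–Weinberg equilibrium, Theorem 3 reduces Equation 9 to
$$\mathbb P(x\le q)-\mathrm{TW}\big(q-(1+y)^{2/3}m^{2/3}\kappa^2\big)\to0.\tag{10}$$
The shift is quadratic in $\kappa$. For sparse matrices with independent entries it is linear in the corresponding parameter [10], but here the column norms are fixed and the linear term is absent.

Suppose the number of markers with count $k$ is proportional to $1/k$, up to constants, as under neutrality. Keep those with $k\ge k_0$, where $k_0\le\sqrt m$. Then $\kappa\asymp1/(k_0\log m)$. Under the assumptions of Theorem 3, the test is valid exactly when $k_0\gg m^{1/3}/\log m$. With any fixed cutoff it rejects with probability tending to one.

### Linked Markers

We always have $\mathcal L\lesssim y$, so the LD term is negligible when $n\gg m^{7/3}$. This exponent is sharp. Take $B$ blocks in complete LD, with equal column norms, and let $\mu_r$ be the $r$th moment of the block length. Then
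$$\mathcal L=\sqrt{\frac N{B\mu_2}}\left(\frac{\mu_3}{\mu_2}-\frac{\mu_2}{\mu_1}\right).\tag{11}$$
If the variance of the lengths stays away from zero, $\mathcal L\asymp y$, and the test fails unless $n\gg m^{7/3}$.

## Discussion

The effective number of markers matches the first two moments of the spectrum. Uneven LD changes the third moment and rare variants change the fourth. Both changes move the edge to the right, so they cannot cancel.

This agrees with Figure 10A of [1], where the uncorrected test fails for geometric block lengths, $m=100$ and $n=5{,}000$. Equation 11 gives $m^{2/3}\mathcal L\approx2.3$ there. The comparison is only illustrative, since we assume bounded blocks.

All our results concern the null hypothesis. We prove nothing about power, long-range LD or related individuals.

## Mathematical Details

### Conventions

Constants depend on $\epsilon$ and $L$, and $c>0$ is a small constant that may decrease from line to line. An event has *overwhelming probability* if its complement has probability $O(m^{-D})$ for every $D$. We write $X\prec B$ if, for every $\epsilon'>0$, $|X|\le m^{\epsilon'}B$ with overwhelming probability, uniformly in all indices. Our variables are bounded by powers of $m$, so such bounds pass through expectations and conditional expectations. We write $\mathbb E_j$ for expectation over block $j$ alone.

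We use three standard facts [17].

1. Independent centered vectors in a Hilbert space satisfy Rosenthal's inequality, so that
$$\Big\|\sum X_i\Big\|\prec\Big(\sum\mathbb E\|X_i\|^2\Big)^{1/2}+\max_i\operatorname{ess\,sup}\|X_i\|.\tag{12}$$
2. A polynomial of degree at most two in independent signs, with Hilbert space coefficients, is $\prec$ its $L^2$ norm.
3. The moments of an off-diagonal quadratic form in independent centered variables are bounded by constant multiples of those of the decoupled form.

Operators on $\mathbf 1^\perp$ are viewed as complex symmetric $m\times m$ matrices with zero row sums, and $\Pi$ is the identity on $\mathbf 1^\perp$. Put $\langle A\rangle=\operatorname{tr}A/N$, $A^\circ=A-\langle A\rangle\Pi$, and
$$|A|_\infty=\max|A_{il}|,\qquad\Lambda(A)^2=\frac1m\sum_i|A^\circ_{ii}|^2,\qquad\Psi(A)^2=\frac1m\max_i\|A\mathbf e_i\|^2.$$

Let $k_j$ be the least $k(a)$ in block $j$. A2 gives $S\asymp\sqrt{mn}$, so $\tau\asymp1/y$ and
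$$\|\Gamma_j\|\lesssim y,\qquad V_j(i,a)^2\lesssim y/k_j,\qquad\sum_j1/k_j\le n\kappa,\qquad y/k_j\le m^{-\epsilon}.\tag{13}$$
Put $K_0=m^{-1}\sum_{j,i}(V_jV_j^\top)_{ii}^2$. Since $I\preceq T_j\preceq\epsilon^{-1}I$, we have $K_0\le K_1,K_2\lesssim\kappa$.

The $h_i$ are the eigenvalues of $H=\sum_j(V_jV_j^\top)^\circ$. By symmetry $\mathbb E_jV_j^\top AV_j=\langle A\rangle\Gamma_j$, and the summands of $H$ are centered with total variance at most $\Pi$. The matrix Bernstein inequality [18] gives $\|H\|\le\log^{3/2}m$ with overwhelming probability.

### Permuted Blocks

**Lemma 1.** *Let $A$ be a deterministic operator and $B$ a deterministic matrix with $m$ columns. For $j\ne j'$:*

*(a) $\|BV_j\|^2\prec y\big(\|B\|_{\rm HS}^2/m+\max_i\|B\mathbf e_i\|^2/k_j\big)$.*

*(b) $\|V_j^\top AV_{j'}\|\prec y\big(\Psi(A)+|A|_\infty/\sqrt{k_jk_{j'}}\big)$.*

*(c) $\|V_j^\top A^\circ V_j\|\prec y\big(\Psi(A)+\Lambda(A)/\sqrt{k_j}+|A|_\infty/k_j\big)$.*

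*(d) Let $v_1,\dots,v_4$ be columns of $V_j$, not necessarily distinct. Put $\Gamma_{ab}=v_a^\top v_b$ and $Q=\sum_iv_1(i)v_2(i)v_3(i)v_4(i)$. If $A$ and $B$ are traceless operators, then*
$$\mathbb E(v_1^\top Av_2)(v_3^\top Bv_4)=\Big(Q+O\big(\tfrac{y^2}m\big)\Big)\frac1m\sum_iA_{ii}B_{ii}+\Big(\Gamma_{13}\Gamma_{24}+\Gamma_{14}\Gamma_{23}+O\big(\tfrac{y^2}{k_j}\big)\Big)\frac{\operatorname{tr}AB}{m^2}.\tag{14}$$

**Proof:**

We compare with sampling with replacement, in the spirit of Hoeffding [19]. Let $v_i=u_{\pi(i)}$ be a column of $V_j$, or a sum or difference of two, where $u$ is fixed with sum zero.

Construct $\pi$ as follows. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{1,\dots,m\}$. For each value drawn, choose one of its preimages at random. Let $\pi$ agree with $\xi$ at the chosen points, and complete it uniformly to a permutation. The construction commutes with relabeling either side. Hence $\pi$ is uniform, and $\mathbb P(\xi_i=\pi(i)\mid\pi)\ge1-1/e$.

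Put $\tilde v_i=u_{\xi_i}$. Symmetry and $\sum v_i=0$ give, for $i\neq l$,
$$\mathbb E(\tilde v_i\mid\pi)=\theta_1v_i,\qquad\mathbb E(\tilde v_i\tilde v_l\mid\pi)=\theta_2v_iv_l+\theta_3(v_i^2+v_l^2)+\theta_4\|v\|^2.$$
The coefficients do not depend on $i,l$. We have $\theta_1,\theta_2\ge1-2/e-O(1/m)$ and $\theta_3=O(1)$. Jensen's inequality and Equation 12 now give (a).

For (b), condition on a column $v'$ of $V_{j'}$ and apply (a) to the row vector $(Av')^\top$. Then bound the norm and the entries of $Av'$ by (a).

For (c), by polarization it suffices to bound $v^\top A^\circ v$. Its diagonal part is $\sum A_{ii}^\circ(v_i^2-\|v\|^2/m)$. The proof of (a), applied to the centered squares, bounds this by $y(\Lambda(A)/\sqrt{k_j}+|A|_\infty/k_j)$. Since $A^\circ$ has zero trace and zero row sums,
$$\mathbb E\Big(\sum_{i\ne l}A^\circ_{il}\tilde v_i\tilde v_l\,\Big|\,\pi\Big)=\theta_2\sum_{i\ne l}A^\circ_{il}v_iv_l-2\theta_3\sum_iA^\circ_{ii}v_i^2.$$
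Jensen's inequality, decoupling and the proof of (b) bound the off-diagonal part.

For (d), the mean of $v_1(i_1)\cdots v_4(i_4)$ depends only on the partition $\mathcal P$ of $\{1,2,3,4\}$ that records equal indices. The columns sum to zero, so by inclusion–exclusion the sum over all indices with pattern $\mathcal P$ is a bounded combination of $Q=O(y^2/k_j)$ and the three products $\Gamma\Gamma$. The mean is therefore $O(y^2m^{-|\mathcal P|})$. It equals $Q/m$ for the pattern $1234$, and $(\Gamma_{13}\Gamma_{24}-Q)/(mN)$ for $13|24$. Möbius inversion gives
$$\mathbb E\,v_1(i_1)\cdots v_4(i_4)=\sum_{\mathcal P}c_{\mathcal P}\,1\{i\text{ is constant on each part of }\mathcal P\},\tag{15}$$
where $c_{\mathcal P}=O(y^2m^{-|\mathcal P|})$ differs from the corresponding mean by $O(y^2m^{-|\mathcal P|-1})$. On summing against $A_{i_1i_2}B_{i_3i_4}$, partitions with a singleton contribute zero, and so does $12|34$. The remaining three give Equation 14. ∎

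We record two consequences. Taking $B=\bar A$ gives
$$\mathbb E\|V_j^\top A^\circ V_j\|^2\lesssim y^2\big(\Lambda(A)^2/k_j+\|A\|_{\rm HS}^2/m^2\big).\tag{16}$$
Next let $D=\sum_j(V_jT_jV_j^\top)^\circ$. Then
$$\frac1m\sum_iD_{ii}^2=K_1+O_\prec(m^{-1/2}),\qquad\frac1m\sum_iH_{ii}^2=K_0+O_\prec(m^{-1/2}).\tag{17}$$
To see this, let $d_j$ be the diagonal of the $j$th summand of $D$. The terms $m^{-1}\|d_j\|^2$ add up to $K_1+O(1/m)$. The cross terms form a martingale with increments $\frac2m\,d_j^\top\sum_{j'<j}d_{j'}$. These are $\prec y/m$, because $\|d_j\|_1\lesssim y$ and the partial sums have entries $\prec1$ by Equation 12. Burkholder's inequality gives the error $\sqrt n\,y/m=m^{-1/2}$. The proof for $H$ is the same.

### The Limiting Spectrum

The equation $f(g_0(z))=z$ is a translated Marchenko–Pastur equation. Its solution in the upper half-plane is the Stieltjes transform of a probability measure with right endpoint $E_+$, and $g_0(z)\downarrow s$ as $z\downarrow E_+$ [20]. Write $\eta=\operatorname{Im}z$, $\zeta=\min(1,|z-E_+|)$, $P_z(w)=w(z-f(w))$, and
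$$\mathcal D=\{z:E_+-m^{-1/2}\le\operatorname{Re}z\le\log^2m,\ \ m^{-3/4}\le\eta\le\log^2m\}.$$

Near $s$ we have $f=E_++\phi^2$, where $\phi$ is conformal with uniform bounds and increasing on the real line. For $\zeta$ below a small constant $r_0$, $g_0=\phi^{-1}(\sqrt{z-E_+})$, and $P_z$ has the second root $\tilde g_0=\phi^{-1}(-\sqrt{z-E_+})$. Thus, for $w$ near $s$,
$$|P_z(w)|\asymp|w-g_0||w-\tilde g_0|,\qquad|g_0-\tilde g_0|\asymp\sqrt\zeta.\tag{18}$$

On $\mathcal D$ we have $1/|z|\lesssim|g_0|\le1+o(1)$, and $P_z''$ is bounded on the disc $|w|\le1+\epsilon/2$. For $\zeta\ge r_0$ we also have $|P_z'(g_0)|=|g_0/g_0'|\gtrsim1$. So in that case $|P_z(w)|\gtrsim|w-g_0|$ whenever $|w-g_0|\le b_0$, a small constant.

If $\operatorname{Re}z\ge E_+$ and $\eta\le1$, the imaginary parts of $g_0$ and, near the edge, of $\tilde g_0$ are $O(\eta/\sqrt\zeta)$. For such $z\in\mathcal D$ and $|w-g_0|\le b_0$, it follows with $p=|P_z(w)|$ that
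$$|w-s|\lesssim\sqrt{\zeta+p},\qquad|P_z'(w)|\lesssim|z|\sqrt{\zeta+p},\qquad\operatorname{Im}w\lesssim\frac{\eta+p}{\sqrt{\zeta+p}}.\tag{19}$$

### The Resolvent

In Lemmas 2–4 we assume $\kappa\le m^{-c_0}$, where $c_0=\epsilon/40$.

Let $G=(H-z)^{-1}$ on $\mathbf 1^\perp$. Let $R_j$ be the resolvent of $H-V_jV_j^\top$, and define $R_{jj'}$ by removing two blocks. Put
$$g=\langle G\rangle,\quad r_j=\langle R_j\rangle,\quad\Psi=\Psi(G),\quad\Xi_j=V_j^\top R_j^\circ V_j,\quad T_j(w)=(I+w\Gamma_j)^{-1}.$$
With $U_j=(I+r_j\Gamma_j+\Xi_j)^{-1}$, the Woodbury formula reads
$$G=R_j-R_jV_jU_jV_j^\top R_j,\qquad GV_j=R_jV_jU_j,\qquad V_j^\top GV_j=I-U_j.\tag{20}$$
Each of these resolvents satisfies $\|R\mathbf e_i\|^2=\operatorname{Im}R_{ii}/\eta$. Set $\vartheta=m^{-c}+\sqrt\zeta$.

**Lemma 2.** *Uniformly on $\mathcal D$, for $R=G$ or $R_j$,*
$$|R-g_0\Pi|_\infty\prec m^{-c},\qquad\Psi^2\prec\frac{\operatorname{Im}g}{m\eta},\qquad\Lambda(R+s^2D)\prec\vartheta\sqrt\kappa+\Psi.\tag{21}$$
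*Equations 22 and 23 below also hold throughout $\mathcal D$.*

**Proof:**

We first work on the event $\Omega(z)$ that $|R-g_0\Pi|_\infty\le b_1|g_0|$ for all of $G,R_j,R_{jj'}$, where $b_1$ is a small constant. On this event $\Psi(R)^2\lesssim m^{-1/4}$.

*Step 1: removing a block.* Lemma 1(c) and Equation 13 give $\|\Xi_j\|\prec m^{-c}$. Hence $U_j$ is bounded with overwhelming probability. By Lemma 1(a),
$$\|V_j^\top R_j\mathbf e_i\|^2\prec y\big(\Psi(R_j)^2+k_j^{-1}\big),\qquad\|R_jV_j\|^2\prec y\Big(\frac{\operatorname{Im}r_j}\eta+\frac{m\Psi(R_j)^2}{k_j}\Big).\tag{22}$$
Equation 20 then gives $\Psi(G-R_j)\prec m^{-c}\Psi(R_j)$, so $\Psi(R_j)\asymp\Psi$ with overwhelming probability. With $\|\cdot\|_1$ the trace norm, it also gives
$$|G-R_j|_\infty\prec m^{-c},\quad\|G-R_j\|_1\prec ym\Psi^2,\quad|g-r_j|\prec y\Psi^2,\quad\Lambda(G-R_j)\prec\Psi.\tag{23}$$
The last bound follows from the first two. The same estimates compare $R_j$ with $R_{jj'}$.

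*Step 2: exchanging two individuals.* Fix $i\ne l$, and put $e=(\mathbf e_i-\mathbf e_l)/\sqrt2$, $x_j=V_j^\top e$ and $A_{ee}=e^\top Ae$. The resolvent of the compression of $H$ to $e^\perp$ is $\tilde G=G-Gee^\top G/G_{ee}$. The Schur complement formula gives
$$\frac1{G_{ee}}=\sum_j\|x_j\|^2-\tau-z-\sum_{j,j'}x_j^\top V_j^\top\tilde GV_{j'}x_{j'},\qquad\operatorname{Im}G_{ee}=\eta|G_{ee}|^2\Big(1+\Big\|\sum_j\tilde GV_jx_j\Big\|^2\Big).\tag{24}$$
Exchanging rows $i$ and $l$ in block $j$ preserves the law and changes the sign of $x_j$. It leaves $\tilde G$ and $(I-ee^\top)V_j$ unchanged. The $x_j$ therefore carry conditionally independent uniform signs.

Put $w_j=y\|x_j\|^2$ and $\rho_e=\sum_jw_j/k_j$. We have $\mathbb Ew_j\lesssim1/n$ and $w_j\lesssim y^2/k_j$. Equation 12 gives $\sum w_j\prec1$ and $\rho_e\prec\kappa+m^{-2\epsilon}$. The average of $\rho_e$ over all pairs $(i,l)$ is $O(\kappa)$.

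Apply Equation 20 twice, and then Lemma 1(b) and Equation 22. Since $|G_{ee}|^{-1}\prec1$, we obtain
$$\|V_j^\top\tilde GV_{j'}\|\prec y\big(\Psi+(k_jk_{j'})^{-1/2}\big)\quad(j\ne j').$$
Using the signs, the terms $j\ne j'$ in Equation 24 contribute $O_\prec(\Psi+\rho_e)$. Lemma 1(c) and Equations 20, 22 and 23 give
$$V_j^\top\tilde GV_j=I-T_j(g)+O_\prec\big(y(\Psi+\Lambda(G)k_j^{-1/2}+k_j^{-1})\big).$$
Let $D(w)=\sum_j(V_jT_j(w)V_j^\top)^\circ$. The normalized trace removed in this definition is $\tau+f(w)+1/w$. With $u=1/g+f(g)-z$, we conclude that
$$1/G_{ee}=u+\theta_e,\qquad\theta_e=D(g)_{ee}+O_\prec\big(\Psi+\Lambda(G)\sqrt{\rho_e}+\rho_e\big).\tag{25}$$

*Step 3: averaging over pairs.* Write $\|\cdot\|_{\rm av}$ for the root mean square over pairs. The average of $A_{ee}$ is $\langle A\rangle$, and for traceless $A$ we have $A_{ii}=\frac2m\sum_{l\ne i}A_{ee}$. For such $A$, therefore, $|A|_\infty\le3\max|A_{ee}|$ and $\Lambda(A)\le2\|A_{ee}\|_{\rm av}$.

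The $j$th summand of $D(w)_{ee}$ is centered and $O(y/k_j)$. Its variance and its squared av-norm are $O(1/(nk_j))$. Equation 12 gives
$$|D(w)_{ee}|\prec\sqrt\kappa+m^{-\epsilon},\qquad\|D(w)_{ee}\|_{\rm av}\prec\sqrt\kappa.$$
By Cauchy's formula these bounds are uniform in $|w|\le1+\epsilon/2$, and hold for $D'(w)$ as well. Thus $\theta_e\prec m^{-c}$ and
$$G_{ee}=u^{-1}-u^{-2}\theta_e+O_\prec(|\theta_e|^2).\tag{26}$$
Averaging gives $g-1/u\prec m^{-c}$. Hence $P_z(g)=1-gu\prec m^{-c}$ and $|G^\circ|_\infty\prec m^{-c}$.

*Step 4: continuity.* The bound on $\|H\|$ shows that $\Omega(z)$ holds at $\eta=\log^2m$. Decrease $\eta$ in steps of $m^{-10}$. By Step 3, $g$ lies within $O_\prec(m^{-c/2})$ of $g_0$ or, near the edge, of $\tilde g_0$. While $\zeta\ge m^{-c/2}$ these alternatives are separated, so the first persists. Afterwards both imply $g-g_0\prec m^{-c/4}$. With Equation 23, this proves the first bound in Equation 21 and carries $\Omega(z)$ to the next step.

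*Step 5: the other two bounds.* Let $J=\max_i\operatorname{Im}G_{ii}=m\eta\Psi^2$. Equations 20, 22 and 23 give
$$\eta\|\tilde GV_j\|^2\prec y\big(\operatorname{Im}g+J/k_j+m^{-c}J\big).$$
Using the signs in the second formula of Equation 24, we get $\operatorname{Im}G_{ee}\prec\eta+\operatorname{Im}g+m^{-c}J$. Now $\Pi\mathbf e_i=\frac{\sqrt2}m\sum_{l\neq i}e$, so $J\le2\max_e\operatorname{Im}G_{ee}$. Also $\eta\le\operatorname{Im}g/|g|^2\prec\operatorname{Im}g$. Hence $J\prec\operatorname{Im}g$.

Finally, $\Lambda(G)\prec m^{-c}$ and $|g-s|+|1/u-s|\prec\vartheta$. So Equation 25 gives $\|\theta_e-D_{ee}\|_{\rm av}\prec\vartheta\sqrt\kappa+\Psi$. Subtracting its average from Equation 26, we find $\|G^\circ_{ee}+s^2D_{ee}\|_{\rm av}\prec\vartheta\sqrt\kappa+\Psi$. Equation 23 transfers the resulting bound on $\Lambda$ to $R_j$. ∎

### The Shifted Equation

Put $\bar\kappa=\max(\kappa,m^{-1/3})$, $\omega=\bar\kappa+\Psi$ and $\psi_j^2=\Psi(R_j)^2+\bar\kappa/k_j$. Equations 16, 17 and 21 give
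$$\mathbb E_j\|\Xi_j\|^2\prec y^2\psi_j^2,\qquad\frac1n\sum_j\psi_j^2\prec\omega^2.$$
Define
$$Y=P_{z-\Delta}(g),\qquad Z_j=(1-\mathbb E_j)\operatorname{tr}(T_j(g)-U_j),\qquad\alpha=\frac1N\sum_j\operatorname{tr}(T_j^3\Gamma_j^2).$$
Using $f'(s)=0$, one checks that $\alpha=|s|\sigma^3$.

**Lemma 3.** *Uniformly on $\mathcal D$,*
$$Y+\frac{\alpha g'}N=\frac1N\sum_jZ_j+O_\prec(\vartheta\omega^2),\qquad\mathbb E_j|Z_j-\operatorname{tr}(T_j^2\Xi_j)|^2\prec\vartheta^2y^2\psi_j^2.\tag{27}$$

**Proof:**

The identity $1+zg=\langle HG\rangle$ and Equation 20 give, exactly,
$$P_z(g)=\frac1N\sum_j\operatorname{tr}(T_j(g)-U_j).$$
Drop the index $j$ and put $\hat T=T(r)=T+O_\prec(\vartheta)$. Then
$$\operatorname{tr}(T(g)-U)=\operatorname{tr}(\hat T^2\Xi)-\operatorname{tr}(\hat T^2\Xi\hat T\Xi)-(g-r)\operatorname{tr}(\Gamma\hat T^2)+O_\prec(\|\Xi\|^3+y^4\Psi^4).$$
Since $\|\Xi\|\prec m^{-c}$, this proves the second claim. The first term on the right has $\mathbb E_j$-mean zero. In the next two, replacing $\hat T$ by $T$ costs $O_\prec(\vartheta y^2\psi_j^2)$ in the mean.

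By Equations 20 and 22,
$$g-r=-\frac1N\operatorname{tr}(TV^\top R^2V)+O_\prec(\vartheta y\Psi^2).\tag{28}$$
The leading term has mean $-\operatorname{tr}(T\Gamma)\,r'/N$. Equation 14 gives
$$\mathbb E_j\operatorname{tr}(T^2\Xi T\Xi)=q_j\,\frac1m\sum_i(R^\circ_{ii})^2+\Big(\operatorname{tr}(T^3\Gamma^2)+\operatorname{tr}(T^2\Gamma)\operatorname{tr}(T\Gamma)\Big)\frac{r'}N+O_\prec\Big(\frac{y^2}m+\frac{y^2\Psi^2}{k_j}\Big),$$
where $q_j=\sum_i(VTV^\top)_{ii}(VT^2V^\top)_{ii}$, so that $\sum q_j=mK_2$. The product of traces cancels the contribution of $g-r$.

Equations 17 and 21 give
$$\frac1m\sum_i(R^\circ_{ii})^2=s^4K_1+O_\prec(\vartheta\bar\kappa+\sqrt\kappa\,\Psi+\Psi^2).$$
Also $|r'-g'|/N\le2\|G-R\|_1/(N^2\eta)\prec m^{-c}\Psi^2$. Summing over $j$,
$$\frac1N\sum_j\mathbb E_j\operatorname{tr}(T_j(g)-U_j)=-s^4K_1K_2-\frac{\alpha g'}N+O_\prec(\vartheta\omega^2).$$
To finish, note that $Y-P_z(g)=-\Delta g=s^4K_1K_2+O_\prec(\vartheta\kappa^2)$. ∎

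**Lemma 4.** *Fix $0<\nu\le1/2$. If $z\in\mathcal D$, $\operatorname{Re}z\ge E_*$ and $m^{-2/3+\nu}\le\eta\le1$, then*
$$Y\prec A:=m^{-\nu/2}\eta+\vartheta\bar\kappa^2+\bar\kappa m^{-1/3}.$$

**Proof:**

Put $W=\eta+|Y|$, $K=\min(1,|z-E_*|)+|Y|\geq W$ and $B=A+m^{-\nu/2}|Y|$. Then $W\le m^{\nu/2}B$. Apply Equation 19 at $z-\Delta$, together with Lemma 2. This gives
$$\Psi^2\prec\frac W{m\eta\sqrt K}\le m^{-3\nu/2}W,\qquad|P'_{z-\Delta}(g)|\prec\sqrt K.$$
So $Y_j=P_{z-\Delta}(r_j)$ satisfies
$$|Y-Y_j|\prec y\Psi^2(\sqrt K+\Psi^2)\prec yW/(m\eta).$$
In particular, with overwhelming probability $W$ and $A+|Y|$ are comparable to their versions with $Y_j$, which do not involve block $j$.

Multiply Equation 27 by $F=Y^{p-1}\bar Y^p$ and take expectations. Let $F_j$ be the same expression in $Y_j$. Then $\mathbb EZ_jF_j=0$ and $\mathbb E_j|Z_j|\prec y\psi_j$. Since $|g'|/N\lesssim\Psi^2$,
$$\mathbb E|Y|^{2p}\prec\mathbb E(\Psi^2+\vartheta\bar\kappa^2)|Y|^{2p-1}+\mathbb E\frac{\omega W}{m\eta}(A+|Y|)^{2p-2}.$$
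We have $\Psi^2+\vartheta\bar\kappa^2\prec B$. Also
$$\frac{\Psi W}{m\eta}\prec\frac{W^2}{m\eta^{3/2}}\le B^2,\qquad\frac{\bar\kappa W}{m\eta}\le AB.$$
Thus $\mathbb E|Y|^{2p}\prec\mathbb EB(A+|Y|)^{2p-1}$. Absorbing the part with the factor $m^{-\nu/2}$ gives $\|Y\|_{2p}\prec A$ for every $p$. ∎

### The Largest Eigenvalues

We use the real symmetric case of [14, Theorem 1.12], in the following form. Let $\Phi(w)=\sum_i(\chi_i-w)^{-1}+\text{(a real constant)}$ be a sequence of random functions, each with finitely many real poles. Put $\mathcal T(w,w')=\sum_i(\chi_i-w)^{-1}(\chi_i-w')^{-2}$. For $F=\prod_{b=1}^p\Phi(w_b)$, let $\partial_bF$ omit the $b$th factor, and set
$$\mathcal R=\mathbb E\big[(\Phi'(w)+\Phi(w)^2-w)F\big]+2\sum_b\mathbb E\big[\mathcal T(w,w_b)\,\partial_bF\big].\tag{29}$$
Suppose that for each $p\ge0$, uniformly on compact subsets of $\mathbb C\setminus\mathbb R$, we have $\mathcal R=o(1)(1+\mathbb E\max|\Phi|^{p+2})$, with the maximum over $w,w_1,\dots,w_p$. Then $\sum\delta_{\chi_i}$ converges in distribution, in the vague topology, to the Airy$_1$ process. The top point of this process has law TW.

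**Theorem 1.** *There is $\nu_0=\nu_0(\epsilon,L)>0$ with the following property. Assume the null model, A1–A3, and $\kappa\le m^{-1/3+\nu_0}$. Then for each fixed $d$, $(\chi_1,\dots,\chi_d)$ converges in distribution to the $d$ largest points of the Airy$_1$ process.*

**Proof:**

Below, $C$ is independent of $\nu_0$ and $p$. We choose $\nu_0$ so that $C\nu_0$ is much smaller than $c$.

*Step 1: preliminary bounds.* Take $\eta_0=m^{-2/3+2\nu_0}$. Lemma 4 gives $Y\prec\eta_0$ on the line $\eta=\eta_0$, $\operatorname{Re}z\ge E_*$. By Equation 19,
$$\operatorname{Im}g\prec\eta_0\big/\sqrt{\min(1,|z-E_*|)}.$$
An eigenvalue within $\eta_0$ of $\operatorname{Re}z$ forces $\operatorname{Im}g\ge1/(2N\eta_0)$. Together with the bound on $\|H\|$, this shows that with overwhelming probability
$$h_1\le E_*+m^{-2/3+9\nu_0}.\tag{30}$$

At $z_0=E_*+i\eta_0$, Equation 19 gives $g(z_0)-s\prec\sqrt{\eta_0}$. Consider the window
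$$z=E_*+\sigma N^{-2/3}w,\qquad|w|\le m^{10\nu_0},\qquad|\operatorname{Im}w|\ge m^{-\nu_0},$$
where the lower half-plane is handled by conjugation. In this window $|h_i-z_0|\lesssim m^{11\nu_0}|h_i-z|$ for every $i$. Comparing the spectral sums at $z$ and $z_0$, and using Lemma 2, we get
$$|g-s|+\omega\prec m^{-1/3+C\nu_0},\qquad\vartheta\le m^{-c}.$$

*Step 2: the loop equations.* Put $\Phi(w)=\sigma N^{1/3}(g(z)-s)$, which has the required form. Expanding $f$ at $s$ gives
$$Y+\alpha g'/N=|s|\sigma N^{-2/3}(\Phi'+\Phi^2-w)+O_\prec(m^{-1+C\nu_0}).\tag{31}$$
Multiply Equation 27 by $F$. Let $F_j$ be $F$ with $g$ replaced by $r_j$, so that $\mathbb EZ_jF_j=0$. Put $\mathcal M=\prod_b(1+|\Phi(w_b)|)$, and let $z_b$ correspond to $w_b$. Removing block $j$ changes each factor by $O_\prec(ym^{-1/3+C\nu_0})$. Hence
$$F-F_j=\sigma N^{1/3}\sum_b\partial_bF_j\,(g-r_j)(z_b)+O_\prec(y^2m^{-2/3+C\nu_0}\mathcal M).$$
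The remainder contributes $O_\prec(m^{-1+C\nu_0})\mathbb E\mathcal M$ to $N^{-1}\sum\mathbb EZ_jF$.

In $\mathbb E_j[Z_j(g-r_j)(z_b)]$, replace the two factors by their leading terms from Equations 27 and 28. Then apply Equation 14 to $R_j(z)^\circ$ and $(R_j(z_b)^2)^\circ$. We obtain
$$\frac1N\sum_j\mathbb E_j[Z_j(g-r_j)(z_b)]=-\frac{2\alpha}{N^3}\operatorname{tr}\big(G(z)G(z_b)^2\big)+O_\prec(m^{-1-c+C\nu_0}).\tag{32}$$
The errors are as follows, each up to a factor $m^{C\nu_0}$.

- Passing to the leading terms costs $\vartheta\omega^3\prec m^{-1-c}$.
- The diagonal term of Equation 14 costs $(\kappa/m)\Lambda(R_j)\Lambda(R_j^2)\prec m^{-7/6}$, since $|(R_j^2)_{ii}|\lesssim m\Psi^2$.
- The traces have size at most $m^2\Psi^2/\eta\prec m^2$, so the term $O(y^2/k_j)$ costs $m^{-4/3}$.
- Dropping the centering and replacing $R_j$ by $G$ changes the trace by at most $m^2\Psi^2+m\Psi^2/\eta^2\prec m^{5/3}$. This costs $m^{-4/3}$.

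The same bounds hold with the weights $\partial_bF_j$, which do not involve block $j$. These weights may then be replaced by $\partial_bF$ at a relative cost $m^{-1/3+C\nu_0}$.

Since $\operatorname{tr}(G(z)G(z_b)^2)=N^2\sigma^{-3}\mathcal T(w,w_b)$ and $\alpha=|s|\sigma^3$, Equations 27, 31 and 32 yield
$$\mathcal R=O(m^{-c+C\nu_0})\,\mathbb E\mathcal M\tag{33}$$
uniformly in the window. The criterion applies and gives vague convergence.

*Step 3: no points escape to the right.* Take $w=v+i$ with $1\le v\le m^{10\nu_0}/2$. Put $\mathcal Y=\Phi(w)^2-w$ and $I=\operatorname{Im}\Phi(w)$. By linearity we may use Equation 33 with $F=\mathcal Y\bar{\mathcal Y}^2$. This is a polynomial of degree six in $\Phi(w)$ and $\Phi(\bar w)$, so the error is $o(1)$.

Each of $|\Phi'(w)|$, $|\mathcal T(w,w)|$ and $|\mathcal T(w,\bar w)|$ is at most $I$. Factoring $\mathcal Y$ shows that
$$|\Phi|\lesssim\sqrt{v+|\mathcal Y|},\qquad I\lesssim(1+|\mathcal Y|)\big/\sqrt{v+|\mathcal Y|}.$$
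Therefore
$$\mathbb E|\mathcal Y|^4\lesssim1+\mathbb E\big(I|\mathcal Y|^3+I|\Phi||\mathcal Y|^2\big)\lesssim\mathbb E(1+|\mathcal Y|)^{7/2}.$$
So $\mathbb E|\mathcal Y|^4\lesssim1$ and $\mathbb EI^4\lesssim v^{-2}$. A point $\chi_i$ in $[v,v+1]$ forces $I\ge1/2$. Summing over integers $v\ge v_0$ and using Equation 30 gives $\mathbb P(\chi_1>v_0)\lesssim1/v_0+o(1)$. With vague convergence, this proves Theorem 1. ∎

### Many Rare Variants

For a genotype matrix,
$$K_0+1/m\gtrsim\kappa,\qquad\text{and so}\qquad\Delta+m^{-2}\asymp\kappa^2.\tag{34}$$
Indeed, a marker with $k\le m/2$ has at least $k/2$ carriers, each with $M(i,a)^2\ge m/2k$. Its fourth powers therefore sum to at least $m^2/8k$.

**Lemma 5.** *For a genotype matrix satisfying A1–A3 with $\kappa\ge m^{-1/3+\nu_0}$, we have $h_1\ge E_++c\kappa^2$ with probability tending to one.*

**Proof:**

*Case 1: $\kappa\le m^{-c_0}$.* Take $\eta_1=m^{-2\nu'}\kappa^2$ and $\eta_2=m^{-\nu'}\kappa^2$, with $\nu'$ much smaller than $\nu_0$. At $z=E_*+i\eta$, for either value of $\eta$, Lemma 4 with $\nu=\nu_0$ gives $Y=o(\eta)$ with overwhelming probability. Then $\phi(g)^2=i\eta(1+o(1))$, so $\operatorname{Im}g/\eta\asymp\eta^{-1/2}$.

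If no eigenvalue were within $\eta_2$ of $E_*$, the values of $\operatorname{Im}g/\eta$ at $\eta_1$ and $\eta_2$ would differ by a factor of at most two. This is impossible. Hence $h_1\ge E_*-\eta_2$, and Equation 34 applies.

*Case 2: $\kappa>m^{-c_0}$.* Some count is below $m^{c_0}$, so A3 gives $y\le m^{c_0-\epsilon}$. Thus $E_+=2+O(y)=2+o(\kappa^2)$. Put $d=c_1K_0^2$, with $c_1$ a small constant. Take $\eta=m^{-9c_0}$ and $z=2+2d+i\eta$. We claim that
$$1+zg+g^2+\frac{K_0}m\sum_i(G_{ii}^\circ)^2=o_P(\kappa^2),\qquad\frac1m\sum_iH_{ii}G_{ii}+\frac{K_0}m\sum_iG_{ii}^2=o_P(\kappa^2).\tag{35}$$

We use only $\|R_j\|\le1/\eta$ and the expansion $G=R_j-R_jV_jV_j^\top R_j+O(y^2\eta^{-3})$ in trace norm. For the first formula, insert this expansion in $1+zg=N^{-1}\sum\operatorname{tr}(V_j^\top GV_j-g\Gamma_j)$. By Equation 14,
$$\mathbb E_j\operatorname{tr}(V_j^\top R_jV_j)^2=r_j^2\operatorname{tr}\Gamma_j^2+\sum_i(V_jV_j^\top)_{ii}^2\cdot\frac1m\sum_i\big((R_j^\circ)_{ii}\big)^2+O\Big(\frac{y^2}{m\eta^2}\Big).$$
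For the second, write $H_{ii}=\sum_j(V_jV_j^\top)^\circ_{ii}$ and expand $G_{ii}$ in block $j$. The first-order term is evaluated by Equation 15, which gives
$$\mathbb E_j\,v_1(i)v_2(i)(R_jv_3)_i(R_jv_4)_i=\frac Qm(R_j)_{ii}^2+O\Big(\frac{y^2}{m^2\eta^2}\Big).$$
Both left sides in Equation 35 thus have mean $O((y+1/m)\eta^{-3})$. Resampling one block changes each by $O_\prec(y\eta^{-3}/m)$. By the Efron–Stein inequality their variances are $\prec\eta^{-6}/m$. Since $c_0=\epsilon/40$, the claim follows.

Suppose now that $h_1\le2+d$. Then $A=(2+2d-H)^{-1}$ is positive, with $\|A\|\le1/d$ and $\|G+A\|\le\eta/d^2$. As $\eta/d^3=o(\kappa^2)$, we may replace $G$ by $-A$ in Equation 35. With $a=\langle A\rangle>0$, the first formula becomes
$$(1-a)^2+K_0\Lambda(A)^2=2da+o_P(\kappa^2).$$
For small $c_1$ this forces $1/2\le a\le2$.

The second formula gives $m^{-1}\sum H_{ii}A^\circ_{ii}\ge K_0a^2(1-o_P(1))$, because $\sum H_{ii}=0$. By Cauchy–Schwarz and Equation 17, $\Lambda(A)^2\ge K_0a^4(1-o_P(1))$. Hence $K_0^2/16\le4d+o_P(\kappa^2)$. For $c_1<1/64$ this has probability tending to zero. ∎

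### The Effective Number of Markers

**Theorem 2.** *Assume the null model and A1–A3. Suppose that $M$ is a genotype matrix, or that $m^{2/3}(\kappa^2+\mathcal L)$ is bounded. Then Equation 9 holds for every real $q$, and $0\le\beta\lesssim m^{2/3}(\kappa^2+\mathcal L)$. For genotype matrices,*
$$\beta+m^{-4/3}\asymp m^{2/3}(\kappa^2+\mathcal L).$$
*In particular, for genotype matrices, $x$ tends in distribution to TW if and only if $\kappa=o(m^{-1/3})$ and $\mathcal L=o(m^{-2/3})$.*

**Proof:**

Since $\operatorname{tr}H=0$, Equation 2 reads $n'=(m+1)\tau^2/\langle H^2\rangle$ and $l=1+th_1$. Put $B_j=(V_jV_j^\top)^\circ$. Then $\sum\langle B_j^2\rangle=1+O(1/m)$. The variables $\operatorname{tr}B_jB_{j'}$, for $j<j'$, are centered and uncorrelated. By Equation 16 their variances are
$$O\Big(\frac{y^4}{mk_jk_{j'}}+\frac{y^4}{m^2}\Big).$$
So $\langle H^2\rangle=1+O_P(\varrho)$, where $\varrho=1/m+\kappa/\sqrt m=o(\kappa^2+m^{-2/3})$. Thus $\sqrt{m/n'}=t(1+O_P(\varrho))$, and Equation 3 becomes
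$$x=(1+o_P(1))\frac{m^{2/3}}{(1+t)^{4/3}}\big(h_1-2-t+O_P(\varrho)\big).\tag{36}$$

Let $\mathbb E_*$ average over the $\gamma_a$ with weights $\gamma_a/(N\tau)$. Then $\mathbb E_*\gamma=t$, $\tau\operatorname{Var}_*\gamma=\mathcal L$, and
$$f(w)=-\frac1w-\tau\,\mathbb E_*\frac{\gamma w}{1+\gamma w}.$$
Compare this with $f_t(w)=-1/w-w/(1+tw)$, by expanding to second order about $\gamma=t$. We get $f-f_t=O(\mathcal L)$ on $|w|\le1+\epsilon/2$. By convexity in $\gamma$, we get $f-f_t\asymp\mathcal L$ on $[-1,-1/2]$.

On that interval $f_t$ has minimum $2+t$, attained at $-1/(1+t)$, where $f_t''/2=(1+t)^4$. Hence
$$E_+-2-t\asymp\mathcal L,\qquad\sigma=(1+t)^{4/3}+o(1)\ \text{ if }\mathcal L\to0.$$
With $\Delta\lesssim\kappa^2$ and Equation 34, this proves the statements about the size of $\beta$.

Pass to a subsequence on which $m^{2/3}(\kappa^2+\mathcal L)$ is bounded or tends to infinity. In the first case, Theorem 1 and Equation 36 give $x=\chi_1+\beta+o_P(1)$, which proves Equation 9. In the second case $M$ is a genotype matrix. Theorem 1 and Lemma 5 give
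$$h_1-2-t\ge c(\kappa^2+\mathcal L)-O_P(m^{-2/3}).$$
Then $x\to\infty$ in probability and $\beta\to\infty$, so both terms in Equation 9 tend to zero. The last assertion follows because TW is continuous and strictly increasing. ∎

**Theorem 3.** *Let $(1+\epsilon)m\le n\le m^{1/\epsilon}$.*

*(a) Suppose the markers are independent and in Hardy–Weinberg equilibrium. Conditionally on any minor allele counts satisfying A3, Equation 10 holds for every real $q$.*

*(b) Suppose the columns of $M$ are independent standard Gaussian vectors in $\mathbf 1^\perp$. Then $x$ tends in distribution to TW, and $n'/n=1+O_P(1/m)$.*

**Proof:**

(a) Given its count $k$, the minor allele occupies a uniform $k$-subset of the $2m$ chromosomes. The number $n_2$ of minor homozygotes is a sum of pairwise negatively correlated indicators, with total mean $k(k-1)/(4m-2)$. The squared norm of column $a$ is $2m(1+\iota_a)$, where
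$$\iota_a=\frac{2n_2-k^2/2m}{k(1-p)},\qquad|\iota_a|\le1,\qquad\mathbb E\iota_a^2\lesssim1/m.$$
The subset is a Bernoulli sample conditioned on an event of probability at least $1/(2m+1)$. So Equation 12 also gives $\iota_a\prec1/k+m^{-1/2}$.

It follows that $S^2=4mn(1+o_P(1))$ and, by A3, that $\max|\gamma_a-y|=o_P(1)$. Thus A1 and A2 hold with probability tending to one, for a smaller $\epsilon$. Moreover $\mathcal L\lesssim n^{-1}\sum\iota_a^2=O_P(1/m)$.

We also have $s=-1/(1+y)+o_P(1)$ and, uniformly, $T_a=1+y+o_P(1)$. Finally
$$\sum_iM(i,a)^4=4m^2\big(1/k+O(n_2/k^2+1/m)\big),$$
so $K_0=\kappa(1+o_P(1))+O_P(1/m)$. Hence $\Delta=(1+y)^2K_0^2(1+o_P(1))$ and
$$\beta=(1+o_P(1))(1+y)^{2/3}m^{2/3}\kappa^2+o_P(1).$$
Apply Theorem 2 conditionally on the genotype counts.

(b) Condition on the unordered entries of each column, and take $k(a)=m^{9/10}$. The squared column norms are $N(1+\iota_a)$, with $\mathbb E\iota_a^2=2/N$ and $\iota_a\prec m^{-1/2}$. So A1–A3 hold with probability tending to one, for a smaller $\epsilon$. We have $\mathcal L=O_P(1/m)$ and $\tau^2=(n/N)(1+O_P(1/m))$. Theorem 2 and its proof give both claims. ∎

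Part (b) answers the first question posed in [1]. Because $n'/n=1+O_P(1/m)$, Equation 36 also holds with $n$ in place of $n'$, which recovers Theorem 2 of that paper.

### Some Remaining Questions

1) What is the largest range of $\kappa$ in which a recentered top eigenvalue is TW? 2) Does Equation 9 extend to blocks of growing length, or to LD that decays along a chromosome? 3) How do rare variants alter the phase change at $F_{ST}=1/\sqrt{mn}$?
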